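# Randomised Acceleration Under a Fixed Relative Gradient Error

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact gradients, a smooth strongly convex function of condition number $\kappa$ can be minimised in $O(\sqrt\kappa\ln(1/\varepsilon))$ queries. Rounded, compressed or robustly aggregated gradients are accurate only to within a fraction $\alpha$ of their norm, and their error may be biased. How the number of queries depends on $\alpha$ and $\kappa$ is an open problem. The upper bounds that we know of lose all acceleration when $\alpha$ is held fixed.

We show that, for randomised methods and every sufficiently small fixed $\alpha$, the query complexity is $\kappa^{1/2+\alpha^{\Theta(1)}}\ln(1/\varepsilon)$. Our method makes $O(\kappa^{1/2+5\alpha^{1/4}}\ln(1/\varepsilon))$ queries in total, one at a time and in any dimension, when the error is an arbitrary function of the query point. It builds long momentum steps from short ones and re-measures the averaged gradient of a small random fraction of them. A single inequality passes from each scale to the next with its constants unchanged, so $\alpha$ need not shrink as scales are added.

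We complement the method with a lower bound of $\Omega(\kappa^{1/2+\alpha/(2\pi)}\ln(1/\varepsilon))$ for all randomised methods. The upper bound extends to convex objectives and to additive errors.

## 1 Introduction

Acceleration is a basic tool for training ill-conditioned models. It reduces the number of gradients needed to minimise a function $f$ from order $\kappa$ to order $\sqrt\kappa$ [1]. The gradients available in training are seldom exact. In Polyak's model of *relative error* [2], a method sees only a map $\tilde g$ satisfying
$$\forall x.\quad \|\tilde g(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|.$$

Gradient descent tolerates any fixed $\alpha<1$. Momentum is more fragile. The accelerated rate was first proved for $\alpha\lesssim\kappa^{-3/4}$ [3, 4] and then for $\alpha\lesssim\kappa^{-1/2}$ [5, 6]. For convex objectives, the analogous power has recently been improved to $-1/4$ [7]. All of these tolerances vanish as the problem becomes harder, whereas a number format or a compressor fixes $\alpha$ once. Vasin and Gasnikov [8] record the optimal dependence on $\alpha$ and $\kappa$ as unresolved.

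We determine this dependence for randomised methods, up to the power of $\alpha$ in the exponent. For every $\alpha$ below an absolute constant, the number of queries needed to reach relative accuracy $\varepsilon\le1/\kappa$ lies, up to absolute constant factors, between
$$\kappa^{1/2+\alpha/(2\pi)}\ln(1/\varepsilon)\qquad\text{and}\qquad\kappa^{1/2+5\alpha^{1/4}}\ln(1/\varepsilon).$$
The excess over Nesterov's exponent is therefore exponentially small in the number of correct bits, but never zero. The upper bound is our main contribution. It counts every query and uses neither function values nor higher-order smoothness.

We begin (Section 2) with the model and the reason that momentum amplifies relative errors. We then define a *step*, together with an inequality that accounts for its error (Section 3), and show how steps combine under momentum (Section 4). The central lemma (Section 5) turns a step into a much longer one at almost the cost that exact acceleration would pay. Iterating it gives the method (Section 6). Section 7 proves the lower bound.

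## 2 Background and Motivation

### 2.1 Minimisation with Inexact Gradients

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient in the Euclidean norm, and has a minimiser $x_\star$. We write $\Delta(x)=f(x)-f(x_\star)$. When $f$ is $\mu$-strongly convex, $\kappa=L/\mu$. The method knows $L$, $\mu$ and $\alpha$, and its own arithmetic is exact.

**Definition 1.** An *$(\alpha,\delta)$-oracle* answers a query $x$ with a fresh sample $\tilde g(x)$ from a distribution that depends only on $x$ and satisfies
$$\mathbb E\|\tilde g(x)-\nabla f(x)\|^2\le\alpha^2\|\nabla f(x)\|^2+\delta^2 .$$

Polyak's model is the deterministic case with $\delta=0$. The oracle must be measurable, but it may be biased, discontinuous and chosen with knowledge of the method. It is *memoryless*: its answer does not depend on earlier queries.

Let $f^*$ be the convex conjugate of $f$. The *Fenchel gap*
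$$G(x,q)=f(x)+f^*(q)-\langle q,x\rangle$$
is nonnegative and convex in $q$, and it vanishes at $q=\nabla f(x)$.

### 2.2 Why Momentum Amplifies Relative Errors

This subsection is informal, and no proof depends on it.

Momentum acts on averages of successive gradients. If $n$ gradients are orthogonal and of equal norm, their average is shorter by a factor $\sqrt n$. Their errors may all point the same way, so the average can have relative error $\alpha\sqrt n$.

An average $\bar a$ can be re-measured by approximately minimising the tilted function $f-\langle\bar a,\cdot\rangle$. Near a minimiser, the gradients of $f$ are about as short as $\bar a$, so their errors are of order $\alpha\|\bar a\|$. We call this an *audit*. Audits are needed at a number of scales that grows with $\kappa$, which raises three difficulties.

1. Auditing every average multiplies the cost at every scale. We audit rarely and reweight the correction.
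2. Reweighting adds variance, which the next audit would amplify. We keep two estimates: a cheap one that drives the momentum, and an accurate one that is computed only when an audit needs it.
3. Audits are themselves inexact, so the error level could grow from scale to scale. We carry the error constraint inside the descent inequality. Errors that vary over time then have a smaller mean, and this saving pays for the disturbance that they cause.

## 3 Steps and Their Error Accounting

Fix an integer $k\ge100$ with $\alpha\le1/(21k^4)$, and put
$$K=k^4-5k^3,\qquad T=4kK,\qquad b=\frac1{4k}=\frac KT,\qquad C=9k^2T .$$
Since $C\le36k^7$,
$$C\alpha^2\le\frac1{12k}.\tag{1}$$

**Inputs and outputs.** A *step* takes a point $x$, a proposed displacement $p$ and a *tilt* $w$. Using fresh randomness, it defines four vectors:

- a *residual* $r$, which gives the new point $x'=x+p+r$;
- a *true gradient average* $q$, used only in the analysis;
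- a *cheap estimate* $v$ and an *audited estimate* $a$ of $q-w$, with $\mathbb Ev=\mathbb Ea$.

For a given input, the step's *bias* and *fluctuation* are
$$e=\mathbb E[a+w-q],\qquad m=a+w-q-e .$$
Its *error account* is
$$U=50\|v-a\|^2+8T\|m\|^2+C\big(\|e\|^2-\alpha^2\|q\|^2-\delta^2\big).$$
We do not require the last bracket to have either sign.

**Definition 2.** For $h>0$, a step is an *$h$-step* if, for every input,
$$\mathbb E\Big[f(x')-f(x)-\langle q,p\rangle+b\,G(x,q)+\langle e-w,r\rangle+\frac{\|r\|^2}{16kh}+h\Big(\frac{\|v\|^2}2+U\Big)\Big]\le0.\tag{2}$$

In every step below, all vectors are square-integrable and $q$ is a fixed convex combination of gradients of $f$ at square-integrable points. All the expectations are therefore finite.

**Lemma 3 (One query).** *Let $h=1/(2L)$ and $y=x+p$. Then $q=\nabla f(y)$, $v=a=\tilde g(y)-w$ and $r=-hv$ define an $h$-step.*

*Proof.* Here $G(x,q)=f(x)-f(y)+\langle q,p\rangle$. Since $b\le1$, the first four terms of (2) sum to at most
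$$f(x')-f(y)\le\langle q,r\rangle+\tfrac h4\|v\|^2 .$$
Also $q+e-w=\mathbb Ev$ and $m=v-\mathbb Ev$, so
$$\mathbb E\langle q+e-w,r\rangle=-h\,\mathbb E\|v\|^2+h\,\mathbb E\|m\|^2 .$$
The total coefficient of $h\,\mathbb E\|v\|^2$ is $\frac14-1+\frac1{16k}+\frac12<0$. As $1+8T\le C$, the remaining terms are at most
$$Ch\big(\mathbb E\|m\|^2+\|e\|^2-\alpha^2\|q\|^2-\delta^2\big),$$
which is nonpositive by Definition 1. ∎

## 4 Chaining Steps with Momentum

A *chain* of $h$-steps has a length $N$, a *rate* $\gamma\in(0,1/(16k)]$ and an input $(x,p,w)$. Put
$$\rho=1-\gamma,\qquad W_t=\rho^{N-1-t},\qquad S=\sum_{t=0}^{N-1}W_t,\qquad B=\gamma S=1-\rho^N,$$
and let $z=x+p/B$ and $\eta=(1-1/k)h$. Start from $x_0=x$ and $d_0=0$. For $t=0,\dots,N-1$, apply the step to $(x_t,p_t,w)$, where
$$p_t=\gamma(z-x_t)+d_t,\qquad x_{t+1}=x_t+p_t+r_t,\qquad d_{t+1}=\rho\,(d_t-\eta v_t).$$
A subscript $t$ marks the quantities of the $t$-th step. In particular, $e_t$ is its bias given the past.

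Write $s_t=d_t+r_t$. Then $x_{t+1}=\rho x_t+\gamma z+s_t$, and so
$$x_N=x+p+R,\qquad R=\sum_tW_ts_t .$$

**Averages.** A bar denotes the weighted average $\bar X=S^{-1}\sum_tW_tX_t$. If each $X_t$ has mean zero given the past, as $m_t$ and $v_t-a_t$ do, then orthogonality and $W_t\le1$ give
$$\mathbb E\|\bar X\|^2\le S^{-1}\,\mathbb E\,\overline{\|X\|^2}.\tag{3}$$

A chain satisfies an inequality of the same shape as (2). The coefficient of $\|\bar v\|^2$ in it is quadratic in $S$, which is the source of acceleration.

**Lemma 4 (Chain inequality).** *For any fixed vector $e$, let*
$$V_t=U_t+\frac{\|v_t\|^2}{2k}-\frac2\gamma\|e_t-e\|^2 .$$
*Then*
$$\mathbb E\Big[f(x_N)-f(x)-\langle\bar q,p\rangle+B\,G(x,\bar q)+\langle e-w,R\rangle+\frac{\gamma\|R\|^2}{8hS}+\frac{\eta S^2}2\|\bar v\|^2+hS\,\bar V\Big]\le0.\tag{4}$$

*Proof.* Since $G\ge0$ and $\gamma\le b$, we may replace $b$ by $\gamma$ in (2). At step $t$, its first five terms then equal
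$$f(x_{t+1})-\rho f(x_t)+\gamma\big(f^*(q_t)-\langle q_t,z\rangle\big)-\langle q_t+e_t-w,d_t\rangle+\langle e_t-w,s_t\rangle .$$
The past determines $d_t$, and $q_t+e_t-w$ has the same conditional mean as $v_t$. In expectation we may therefore replace the fourth term by $-\langle v_t,d_t\rangle$. Multiply the inequalities by $W_t$ and sum. We bound three groups of terms from below.

*Function values.* By telescoping and the convexity of $f^*$, the first three terms contribute at least
$$f(x_N)-(1-B)f(x)+B\big(f^*(\bar q)-\langle\bar q,z\rangle\big)=f(x_N)-f(x)-\langle\bar q,p\rangle+B\,G(x,\bar q).$$

*Momentum.* Split $\frac h2\|v_t\|^2=\frac\eta2\|v_t\|^2+\frac h{2k}\|v_t\|^2$. The update of $d_t$ gives
$$-\langle v_t,d_t\rangle+\frac\eta2\|v_t\|^2=\frac{\rho^{-2}\|d_{t+1}\|^2-\|d_t\|^2}{2\eta}.$$
We have $d_N=-\rho\eta S\bar v$ and $\rho^{-2}W_{t-1}-W_t\ge\gamma W_t$. The weighted sum of these terms is therefore at least
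$$\frac{\eta S^2}2\|\bar v\|^2+\frac\gamma{2h}\sum_tW_t\|d_t\|^2 .$$

*Residuals.* Write $\langle e_t-w,s_t\rangle=\langle e-w,s_t\rangle+\langle e_t-e,s_t\rangle$. The first parts sum to $\langle e-w,R\rangle$. For the second,
$$\frac{\gamma\|d_t\|^2}{2h}+\frac{\|r_t\|^2}{16kh}+\langle e_t-e,s_t\rangle\ \ge\ \frac{\gamma\|s_t\|^2}{4h}+\langle e_t-e,s_t\rangle\ \ge\ \frac{\gamma\|s_t\|^2}{8h}-\frac{2h}\gamma\|e_t-e\|^2 .$$
Finally, $\sum_tW_t\|s_t\|^2\ge\|R\|^2/S$ by Cauchy–Schwarz. The terms left over form $hS\bar V$. ∎

## 5 Longer Steps by Random Auditing

We now build a $Kh$-step from two chains of $h$-steps. On input $(x,p,w)$, the *composite step* is defined as follows.

1. The *main chain*, with subscript $\mathrm M$, has length $k^2$, rate $k^{-3}$ and input $(x,p,w)$.
2. The *probe chain*, with subscript $\mathrm P$, has length $T$, rate $1/T$ and input $\big(x,\ (B_{\mathrm P}/b)\,p,\ w+\bar a_{\mathrm M}\big)$.
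3. An independent variable $\xi$ equals $T/500$ with probability $500/T$, and $0$ otherwise.
4. With $\omega=S_{\mathrm M}/K$ and the *correction* $u=(1-\omega)\bar v_{\mathrm P}$, the outputs are
$$r=R_{\mathrm M},\qquad v=\bar v_{\mathrm M}+\xi u,\qquad a=\bar a_{\mathrm M}+u,\qquad q=\omega\bar q_{\mathrm M}+(1-\omega)\bar q_{\mathrm P}.$$

Since $\mathbb E\xi=1$, we have $\mathbb Ev=\mathbb Ea$. The probe is long, but $r$ and $v$ depend on it only when $\xi\ne0$.

**Constants.** The main chain has $k^2(1-1/k)\le S_{\mathrm M}\le k^2$. The probe has $B_{\mathrm P}\ge1/2$ and $S_{\mathrm P}=B_{\mathrm P}T\ge T/2$. It follows that
$$B_{\mathrm M}\ge2b,\qquad\frac1{2k^2}\le\omega<1,\qquad\frac1{\omega S_{\mathrm M}}=\frac K{S_{\mathrm M}^2}\le1-\frac3k.\tag{5}$$

**Lemma 5 (Change of scale).** *If the chains use an $h$-step, then the composite step is a $Kh$-step.*

*Proof.* For a quantity $X_t$ attached to the steps of both chains, write
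$$\mathbb A[X_t]=\mathbb E\big[\omega\bar X_{\mathrm M}+(1-\omega)\bar X_{\mathrm P}\big].$$
This is an average with total weight one.

*The bias.* The probe's tilt is $w+\bar a_{\mathrm M}$, so
$$\bar a_{\mathrm M}+w-\bar q_{\mathrm M}=\bar e_{\mathrm M}+\bar m_{\mathrm M},\qquad\bar a_{\mathrm P}+w+\bar a_{\mathrm M}-\bar q_{\mathrm P}=\bar e_{\mathrm P}+\bar m_{\mathrm P}.$$
Consequently
$$a+w-q=\omega(\bar e_{\mathrm M}+\bar m_{\mathrm M})+(1-\omega)(\bar e_{\mathrm P}+\bar m_{\mathrm P}+\bar v_{\mathrm P}-\bar a_{\mathrm P}).\tag{6}$$
The composite step's bias is therefore $e=\mathbb A[e_t]$.

*Adding the two chains.* Apply Lemma 4 with this $e$ to the main chain. Apply it also to the probe, conditionally on the main chain, and take expectations. Add the two inequalities, multiplying the second by $\Gamma=(1-\omega)b/B_{\mathrm P}$. This multiplier satisfies
$$\Gamma S_{\mathrm P}=(1-\omega)K,\qquad B_{\mathrm M}-\Gamma\ge\omega b .$$

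Let $x_{\mathrm P}=x+(B_{\mathrm P}/b)p+R_{\mathrm P}$ be the probe's last point. From $G(x_{\mathrm P},\bar q_{\mathrm M})\ge0$ we get
$$\Gamma\big(f(x_{\mathrm P})-f(x)\big)\ge(1-\omega)\langle\bar q_{\mathrm M},p\rangle+\Gamma\langle\bar q_{\mathrm M},R_{\mathrm P}\rangle-\Gamma\,G(x,\bar q_{\mathrm M}).$$
Substitute this into the sum, and put $D=\bar e_{\mathrm M}-e+\bar m_{\mathrm M}$. The terms combine as follows.

- The inner products with $p$ sum to $-\langle q,p\rangle$.
- The gaps sum to at least $\omega b\,G(x,\bar q_{\mathrm M})+(1-\omega)b\,G(x,\bar q_{\mathrm P})\ge b\,G(x,q)$.
- The terms containing $R_{\mathrm P}$ are
$$\Gamma\Big(\frac{\|R_{\mathrm P}\|^2}{8hS_{\mathrm P}T}-\langle D,R_{\mathrm P}\rangle\Big)\ge-2\Gamma hS_{\mathrm P}T\|D\|^2\ge-2KhT\|D\|^2 .$$
- The coefficient of $\|r\|^2$ is $1/(8k^3hS_{\mathrm M})\ge1/(16kKh)$.
- By (5), the coefficient of $\|\bar v_{\mathrm M}\|^2$ is $\eta S_{\mathrm M}^2/2\ge Kh(1+1/k)/2$.
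- The probe's momentum term is $\frac12\Gamma\eta S_{\mathrm P}^2\|\bar v_{\mathrm P}\|^2\ge Kh\frac T8\|u\|^2$.
- The two terms in $\bar V$ have total expectation $Kh\,\mathbb A[V_t]$, and $2/\gamma\le2T$ in both chains.

We obtain
$$\mathbb E\Big[f(x')-f(x)-\langle q,p\rangle+b\,G(x,q)+\langle e-w,r\rangle+\frac{\|r\|^2}{16kKh}\Big]+Kh\,Z\le0,$$
where
$$Z=\mathbb E\Big[\frac{1+1/k}2\|\bar v_{\mathrm M}\|^2+\frac T8\|u\|^2-2T\|D\|^2\Big]+\mathbb A\Big[U_t+\frac{\|v_t\|^2}{2k}-2T\|e_t-e\|^2\Big].$$
It remains to prove that $Z\ge\mathbb E[\frac12\|v\|^2+U]$.

*Second moments.* Define
$$\mathcal E=\mathbb A\|e_t-e\|^2,\qquad\mathcal M=\mathbb A\|m_t\|^2,\qquad\mathcal V=\mathbb A\|v_t\|^2 .$$
Split $\mathbb A\|v_t-a_t\|^2=\mathcal N_{\mathrm M}+\mathcal N_{\mathrm P}$ into the contributions of the two chains, weights included.

The variable $\xi$ is independent of both chains, with mean $1$ and second moment $T/500$. Together with (3) and (5), this gives
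$$\mathbb E\|v\|^2\le\Big(1+\frac1k\Big)\mathbb E\|\bar v_{\mathrm M}\|^2+\Big(k+\frac T{500}\Big)\mathbb E\|u\|^2,\tag{7}$$
$$\mathbb E\|v-a\|^2\le\Big(1-\frac3k\Big)\mathcal N_{\mathrm M}+\frac T{500}\,\mathbb E\|u\|^2.\tag{8}$$
Jensen's inequality for $\bar e_{\mathrm M}-e$, and (3) for $\bar m_{\mathrm M}$, give
$$\mathbb E\|D\|^2\le\frac2\omega\mathcal E+\frac2{\omega S_{\mathrm M}}\mathcal M\le4k^2\mathcal E+2\mathcal M.\tag{9}$$
By (6), $m$ is the sum of three vectors: the average of $e_t-e$ over both chains, the corresponding average of $m_t$, and $(1-\omega)(\bar v_{\mathrm P}-\bar a_{\mathrm P})$. The same two tools give
$$\mathbb E\|m\|^2\le3\mathcal E+\frac6{k^2}\mathcal M+\frac6T\mathcal N_{\mathrm P}.\tag{10}$$
Since $e=\mathbb A[e_t]$,
$$\mathbb A\|e_t\|^2=\|e\|^2+\mathcal E.\tag{11}$$

On every sample path, $q$ is the weighted mean of the $q_t$. Hence $\mathbb A\|q_t\|^2-\mathbb E\|q\|^2\le\mathbb A\|q_t-q^\circ\|^2$ for any random vector $q^\circ$. Take $q^\circ=w+\bar a_{\mathrm M}-e$. Then
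$$q_t-q^\circ=\begin{cases}(a_t-\bar a_{\mathrm M})-m_t-(e_t-e)&\text{in the main chain,}\\ a_t-m_t-(e_t-e)&\text{in the probe.}\end{cases}$$
Subtracting $\bar a_{\mathrm M}$ cannot increase the main chain's weighted mean square. Also $\|a_t\|^2\le2\|v_t\|^2+2\|v_t-a_t\|^2$. Using (1), we conclude that
$$C\alpha^2\big(\mathbb A\|q_t\|^2-\mathbb E\|q\|^2\big)\le\frac1{2k}\big(\mathcal V+\mathcal N_{\mathrm M}+\mathcal N_{\mathrm P}+\mathcal M+\mathcal E\big).\tag{12}$$

*Closing the account.* Insert (7)–(12) into $Z-\mathbb E[\frac12\|v\|^2+U]$. The terms in $\bar v_{\mathrm M}$, $\|e\|^2$ and $\delta^2$ cancel. What remains is at least a linear combination of six nonnegative quantities:

| Quantity | Coefficient |
|---|---|
| $\mathbb E\lVert u\rVert^2$ | $T/8-k/2-T/1000-T/10$ |
| $\mathcal V$ | $1/(2k)-1/(2k)$ |
| $\mathcal N_{\mathrm M}$ | $50-50(1-3/k)-1/(2k)$ |
| $\mathcal N_{\mathrm P}$ | $50-48-1/(2k)$ |
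| $\mathcal M$ | $8T-4T-48T/k^2-1/(2k)$ |
| $\mathcal E$ | $9k^2T-2T-8k^2T-24T-1/(2k)$ |

Every coefficient is nonnegative for $k\ge100$. ∎

Call the step of Lemma 3 *level $0$*, and the composite of level-$(j-1)$ steps *level $j$*. By induction, level $j$ is a $K^j/(2L)$-step. The condition on $\alpha$ does not involve $j$.

**Computing only what is needed.** A *light call* returns $(r,v)$, and a *full call* returns $(r,v,a)$. At level $0$, each is one query. At higher levels, both begin by drawing $\xi$.

- A light call with $\xi=0$ runs only the main chain, using light calls.
- Every other call runs the main chain using full calls, and then the probe using light calls.

A chain's trajectory depends only on the pairs $(r_t,v_t)$, and the oracle is memoryless. By induction on the level, both calls therefore return their vectors with exactly the joint law defined above.

**Lemma 6 (Cost of a step).** *A light call at level $j$ makes at most $(K^j)^{1/2+2/k}$ queries in expectation.*

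*Proof.* Let $c_j$ and $F_j$ be the expected costs of light and full calls. They do not depend on the input, and they satisfy
$$F_j=k^2F_{j-1}+Tc_{j-1},\qquad c_j\le k^2c_{j-1}+\frac{500}TF_j,\qquad c_0=F_0=1 .$$
With $F'_j=25kF_j/T$, these become
$$F'_j=k^2F'_{j-1}+25k\,c_{j-1},\qquad c_j\le(k^2+500)c_{j-1}+20k\,F'_{j-1}.$$
Since $500\le5k$ and $F'_0\le1$, induction gives $\max(c_j,F'_j)\le(k^2+25k)^j$. Finally, as $\ln K\ge15$,
$$\frac{k^2+25k}{\sqrt K}=\frac{1+25/k}{\sqrt{1-5/k}}\le\exp(30/k)\le K^{2/k}.\qquad∎$$

## 6 Minimisation under Relative Error

The method runs a sequence of *stages*. A stage takes a point $x$, a centre $z$ and a number $\tau\ge4k^2$. Let $j$ be the largest integer with $K^j\le\tau/(4k^2)$, and set $N=\lceil8\sqrt{\tau/K^j}\,\rceil$. The stage runs one chain of light level-$j$ calls, with length $N$, rate $1/N$ and input $(x,B(z-x),0)$. It returns the chain's last point $x^+$.

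**Lemma 7 (One stage).** *A stage makes at most $9\tau^{1/2+2/k}$ queries in expectation, and*
$$\mathbb E\Delta(x^+)\le\frac38\Delta(x)+\frac{L\|z-x_\star\|^2}{16\tau}+\frac{100k^6\tau\delta^2}L .$$

*Proof.* The choice of $j$ gives $16k\le N\le9\sqrt{\tau/K^j}\le18k^3$. The rate is thus admissible, and Lemma 6 gives the cost. With $h=K^j/(2L)$, we also have
$$32\tau/L\le hN^2\le41\tau/L .$$

Apply Lemma 4 with $e=w=0$. Since $q_t=v_t-(v_t-a_t)-m_t-e_t$, inequality (1) gives
$$C\alpha^2\|q_t\|^2\le\frac1{3k}\big(\|v_t\|^2+\|v_t-a_t\|^2+\|m_t\|^2+\|e_t\|^2\big).$$
Hence $V_t\ge(C-2N-1)\|e_t\|^2-C\delta^2\ge S\|e_t\|^2-C\delta^2$. Using $\mathbb E\bar q=\mathbb E\bar v-\mathbb E\bar e$ and Jensen's inequality, the last two terms of (4) have expectation at least
$$\frac{hS^2}8\|\mathbb E\bar q\|^2-hNC\delta^2 .$$
Moreover, $f^*(\bar q)\ge\langle\bar q,x_\star\rangle-f(x_\star)$ gives
$$-\langle\bar q,p\rangle+B\,G(x,\bar q)\ge B\Delta(x)-B\langle\bar q,z-x_\star\rangle .$$
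Substitute both bounds into (4), maximise over $\mathbb E\bar q$, and use $S=BN$:
$$\mathbb E\Delta(x^+)\le(1-B)\Delta(x)+\frac{2\|z-x_\star\|^2}{hN^2}+hNC\delta^2 .$$
To finish, note that $1-B=(1-1/N)^N\le3/8$ and
$$hNC\le\frac{41\tau}L\cdot\frac{36k^7}{16k}\le\frac{100k^6\tau}L.\qquad∎$$

**Theorem 8 (Acceleration at a fixed error level).** *Let $k\ge100$ be an integer, and consider any $(\alpha,\delta)$-oracle with $\alpha\le1/(21k^4)$.*

*(i) Let $f$ be $\mu$-strongly convex with $\kappa\ge4k^2$. Then $I$ stages make at most $9I\kappa^{1/2+2/k}$ queries in expectation and return $x_I$ with*
$$\mathbb E\Delta(x_I)\le2^{-I}\Delta(x_0)+200k^6\delta^2/\mu .$$

*(ii) Let $f$ be convex, $\delta=0$, $\|x_0-x_\star\|\le R_0$ and $0<\varepsilon\le LR_0^2$. Then $\mathbb E\Delta\le\varepsilon$ is reached with*
$$O\big((LR_0^2/\varepsilon)^{1/2+2/k}+k\ln k\big)$$
*queries in expectation, where the constant is absolute.*

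*Proof.* For (i), take $\tau=\kappa$ and centre each stage at its starting point. Strong convexity gives $L\|x-x_\star\|^2/(16\kappa)\le\Delta(x)/8$. Lemma 7 therefore yields $\mathbb E\Delta(x^+)\le\Delta(x)/2+100k^6\delta^2/\mu$, and we iterate.

For (ii), centre every stage at $x_0$ and take $\tau=\max(2^i,4k^2)$ in stage $i$. Smoothness gives $\Delta(x_0)\le LR_0^2/2$. By Lemma 7 and induction, $\mathbb E\Delta(x_i)\le2^{-i-1}LR_0^2$. Stop at $i=\lceil\log_2(LR_0^2/\varepsilon)\rceil$. The first $O(\ln k)$ stages cost $O(k)$ each, and the later cost bounds form a geometric series. ∎

For fixed $k$, the error floor in (i) has the best possible order. The oracle $\tilde g(x)=\mu x$ is valid for both functions $\mu x^2/2\pm\delta x$, and at every point their two values of $\Delta$ average at least $\delta^2/(2\mu)$.

## 7 A Lower Bound for Randomised Methods

Theorem 8 uses both randomness and a memoryless oracle, so we need a lower bound under the same conditions. The construction below hides a non-symmetric linear map inside the error. It combines Nesterov's chain [1], a conformal map of the kind used for matrix iterations [9, 10], and a random rotation [11]. Vasin and Gasnikov [8] have already applied potential theory to lower bounds for this oracle, and we claim no priority for the exponent.

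**Theorem 9 (Lower bound).** *Let $0<\alpha<1$ and $\kappa>1$, and put*
$$\beta=\frac\pi{2(\pi-\arcsin\alpha)},\qquad\varrho=\frac{\kappa^\beta-1}{\kappa^\beta+1}.$$
*Fix $N$ and let $d$ be sufficiently large. For every randomised method making $N$ queries, there are a quadratic $f$ with Hessian spectrum in $[\mu,L]$ and a deterministic $(\alpha,0)$-oracle such that, with probability at least $9/10$, the output $x$ satisfies*
$$\|x-x_\star\|\ge\tfrac14\varrho^{N+1}\|x_\star\|>0 .$$

*Proof.* Replace $\arcsin\alpha$ by a slightly smaller angle $\theta>0$ in the definitions of $\beta$ and $\varrho$. By continuity, it suffices to prove the bound for the new $\varrho$ with $\frac12$ in place of $\frac14$.

*The symbol.* Let $\nu=1/\beta=2-2\theta/\pi$. On the closed unit disc, with principal branches, define
$$\varphi(\zeta)=\frac{\mu(1+\zeta)^\nu-L(1-\zeta)^\nu}{(1+\zeta)^\nu-(1-\zeta)^\nu}.$$
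The ratio $(1-\zeta)/(1+\zeta)$ lies in the closed right half-plane, and $1<\nu<2$. The denominator therefore has just one zero, a simple one at $0$. The numerator vanishes at $\varrho$. Hence $\varphi(\zeta)=(1-\varrho/\zeta)\psi(\zeta)$, where $\psi$ is holomorphic in the disc, continuous on its closure and real on $[-1,1]$.

On the unit circle, $\varphi(1)=\mu$ and $\varphi(-1)=L$. At every other point of the circle, $\varphi=(\mu+Ls)/(1+s)$ for some $s$ of argument $\pm\theta$. It follows that $|\arg\varphi|\le\theta$, and that
$$\varphi-\mu=\frac{L-\mu}{1+1/s}\qquad\text{and}\qquad\frac1\varphi-\frac1L=\frac{L-\mu}{L(\mu+Ls)}$$
have nonnegative real parts. Thus $\lambda=1/\operatorname{Re}(1/\varphi)=|\varphi|/\cos(\arg\varphi)$ satisfies
$$\mu\le\lambda\le L,\qquad|\varphi-\lambda|=\lambda\,|\sin\arg\varphi|\le\lambda\sin\theta .$$
Fix $\alpha'\in(\sin\theta,\alpha)$. Approximate $\psi$ uniformly by a real polynomial $Q$, of degree $J$, so closely that $\varphi_Q=(1-\varrho/\zeta)Q$ satisfies $|\varphi_Q-\lambda|\le\alpha'\lambda$ on the circle.

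*The chain.* Index the coordinates of $\mathbb R^n$ modulo $n$, and let $\Sigma$ be the cyclic shift that sends basis vector $i$ to basis vector $i-1$. Put $A=\lambda(\Sigma)$ and $\Phi=\varphi_Q(\Sigma)$. Both matrices are real, and $A$ is symmetric with spectrum in $[\mu,L]$. Both are diagonal in the Fourier basis, so
$$\|\Phi y-Ay\|\le\alpha'\|Ay\|\ \text{ for all }y,\qquad\|\Phi\|\le2L .$$

Let $y_\star=(1,\varrho,\dots,\varrho^{n-1})$ and $I_t=\{-tJ,\dots,t\}$. The vector $y_\star-\varrho\Sigma^{-1}y_\star$ is supported on index $0$. Hence, if $y$ is supported on $I_t$, then $\Phi(y-y_\star)$ is supported on $I_{t+1}$. Take $n$ so large that every $y$ supported on $I_N$ satisfies
$$\|y-y_\star\|\ge0.9\,\varrho^{N+1}\|y_\star\|.\tag{13}$$

*The oracle.* For a $d\times n$ matrix $O$ with orthonormal columns $o_i$, let $x_\star=Oy_\star$ and
$$f(x)=\tfrac12\big\langle O^\top x-y_\star,\,A(O^\top x-y_\star)\big\rangle+\tfrac\mu2\|x-OO^\top x\|^2 .$$
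Define $g_y(x)=O\Phi(y-y_\star)+\mu(x-Oy)$. At $y=O^\top x$, this vector is within $\alpha'\|\nabla f(x)\|$ of $\nabla f(x)$.

For a small $\sigma>0$, obtain $y(x)$ from $O^\top x$ by zeroing every entry of magnitude at most $\sigma\|x\|/\sqrt n$. Let $\mathcal B$ be the open ball about $x_\star$ of radius $\frac12\varrho^{N+1}\|x_\star\|$. The oracle returns $\nabla f(x)$ in $\mathcal B$, and $g_{y(x)}(x)$ outside it.

Outside $\mathcal B$, the zeroing adds an error of at most
$$3L\sigma\|x\|\le3L\sigma(1+2\varrho^{-N-1})\|x-x_\star\|\le3\kappa\sigma(1+2\varrho^{-N-1})\|\nabla f(x)\| .$$
For small enough $\sigma$, independent of $d$, we therefore have an $(\alpha,0)$-oracle.

Require also $\sigma\le\varrho^{N+1}/5$. Then $y(x)$ cannot be supported on $I_N$ for any $x\in\mathcal B$. Indeed, such an $x$ has $\|x\|\le2\|x_\star\|$, and (13) would give
$$\|x-x_\star\|\ge\|y(x)-y_\star\|-\sigma\|x\|\ge\tfrac12\varrho^{N+1}\|x_\star\| .$$

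*The rotation.* Draw $O$ uniformly. Consider an auxiliary run with queries $x_0,\dots,x_{N-1}$ and output $x_N$. In it, $x_t$ is answered by $g_y(x_t)$, where $y$ is the restriction of $y(x_t)$ to $I_t$. By induction, $x_t$ depends only on the method's coins and on the columns indexed by $I_t$.

Given these, each other column $o_i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Markov's inequality,
$$\Pr\big[\langle o_i,x_t\rangle^2>\sigma^2\|x_t\|^2/n\big]\le\frac n{\sigma^2(d-n)} .$$
For large $d$, a union bound shows that, with probability at least $9/10$, every $y(x_t)$ is supported on $I_t$. On this event no $x_t$ lies in $\mathcal B$, and the auxiliary run coincides with the true run. Some fixed $O$ achieves at least the same probability. ∎

**The two bounds together.** Let $\mathcal Q(\kappa,\alpha,\varepsilon)$ be the least number of queries with which, in every dimension, some randomised method reaches $\|x-x_\star\|\le\varepsilon\|x_0-x_\star\|$ with probability at least $2/3$. The guarantee must hold for every $f$ of condition number $\kappa$ and every $(\alpha,0)$-oracle.

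**Corollary 10 (Query complexity).** *There are absolute constants $c_1,c_2>0$ such that, for $0<\alpha\le10^{-8}/21$, $\kappa\ge100$ and $0<\varepsilon\le1/\kappa$,*
$$c_1\,\kappa^{1/2+\alpha/(2\pi)}\ \le\ \frac{\mathcal Q(\kappa,\alpha,\varepsilon)}{\ln(1/\varepsilon)}\ \le\ c_2\,\kappa^{1/2+5\alpha^{1/4}}.$$

*Proof.* For the lower bound, start at $x_0=0$. Theorem 9 and $\ln(1/\varrho)\le2/(\kappa^\beta-1)$ give
$$\mathcal Q+1\ge\tfrac12(\kappa^\beta-1)\ln\frac1{4\varepsilon},$$
and $\beta\ge\frac12+\frac\alpha{2\pi}$.

For the upper bound, we may assume that $\kappa\ge4\cdot10^4$, by enlarging $L$ by a bounded factor. Apply Theorem 8(i) with
$$k=\min\big\{\lfloor(21\alpha)^{-1/4}\rfloor,\ \max(100,\lceil\ln\kappa\rceil)\big\}.$$
Then $k\ge100$, $4k^2\le\kappa$ and $\kappa^{2/k}\le\exp(2)\,\kappa^{5\alpha^{1/4}}$. Smoothness and strong convexity give
$$\mathbb E\|x_I-x_\star\|^2\le\kappa2^{-I}\|x_0-x_\star\|^2 .$$
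Take $I=\lceil\log_2(6\kappa/\varepsilon^2)\rceil$, and abort after six times the expected number of queries. By Markov's inequality, each of the two ways to fail has probability at most $1/6$. ∎

The bounds are uniform in $\alpha$. In particular, the exact-gradient complexity is attained when $\alpha=O(\ln^{-4}\kappa)$, and only when $\alpha=O(1/\ln\kappa)$.

## 8 Related Work

**Relative errors.** The accelerated analyses closest to ours are those of Gannot [3], Vasin et al. [4, 6], Kornilov et al. [5] and Tyurin et al. [7]. The method of [6] has condition-number dependence of order $\sqrt\kappa+\alpha\kappa$. For convex objectives, [7] keeps the optimal rate up to $\alpha\lesssim(LR_0^2/\varepsilon)^{-1/4}$. Theorem 8 gives an exponent close to $1/2$ at an error level that does not depend on the problem. A deterministic guarantee also covers errors chosen from the query history, which ours does not. Gaucher et al. [12] study acceleration under combined relative and additive errors, which arise in Byzantine-robust learning.

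**Other error models.** Unbiased multiplicative noise is compatible with acceleration [13, 14], so the difficulty here comes from bias. Additive errors are treated by d'Aspremont [15] and Devolder et al. [16].

**Techniques.** Our chain is a form of Nesterov's method. Using an inner solver as one long step is the idea behind accelerated proximal frameworks [17, 18]. Adding a multiple of the error constraint to a Lyapunov inequality is standard in analyses by quadratic constraints [3, 19]. Lemma 5 shows that such an inequality can reproduce itself at a longer scale.

Rare, reweighted corrections come from randomised multilevel Monte Carlo [20], which Asi et al. [21] and Carmon et al. [22] combine with acceleration. There, more work on a fixed subproblem makes its bias arbitrarily small. Our oracle cannot be made more accurate. An audit instead moves to points where the gradient, and with it the permitted error, is smaller.

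## 9 Conclusion

We showed that a small fixed relative gradient error $\alpha$ changes the randomised query complexity of smooth strongly convex minimisation from $\sqrt\kappa\ln(1/\varepsilon)$ to $\kappa^{1/2+\alpha^{\Theta(1)}}\ln(1/\varepsilon)$. The method audits a random fraction of its averaged gradients, and its guarantee is the same at every scale.

The result concerns complexity, and its constants are far from practical. Two questions are outside our proofs. Firstly, the power of $\alpha$ is located only between $1/4$ and $1$. Secondly, the upper bound needs a memoryless oracle, because an oracle that sees the history could answer light and full calls differently. We make no claim that deterministic methods can attain it.
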